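# A short proof of the stable-point recovery theorem for iterative hard thresholding algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cartis and Thompson (2013) gave explicit conditions under which Iterative Hard Thresholding (IHT) and Normalised IHT (N-IHT), run on noisy Gaussian measurements, converge to a point whose distance from the signal is a bounded multiple of the noise level. We give a short, self-contained proof that covers both algorithms. After the noise is combined with the part of the signal that a support misses, one application of the Cauchy–Schwarz inequality bounds the error of a stable point in terms of two scalars, and each scalar has an elementary Chernoff bound. The argument also yields a strictly smaller stability factor. One constant in the original statement has to be corrected, because a factor $1/\delta$ is missing from the entropy of the union bound. We show that the theorem is false without this factor.

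## 1 Introduction

Compressed sensing asks how many linear measurements are needed to reconstruct a vector with few nonzero entries. We consider the following version of the problem.

**Noisy sparse recovery:** *Let $0<2k\le n\le N$. Estimate a vector $x^*\in\mathbb R^N$ with at most $k$ nonzero entries, given $A\in\mathbb R^{n\times N}$ and*
$$b=Ax^*+e,\tag{1.1}$$
*where the noise $e$ is not observed.*

IHT and N-IHT, due to Blumensath and Davies [4, 6], are projected gradient methods for minimizing $\Psi(x)=\frac12\|Ax-b\|^2$ over $k$-sparse vectors. Most guarantees for them assume a two-sided restricted isometry property (RIP) and hold for all signals at once [5, 6, 9, 12]. For Gaussian matrices, such guarantees are compared in the following regime [3].

**Definition 1.1 (Proportional-growth asymptotic).** The dimensions tend to infinity with $n/N\to\delta\in(0,1]$ and $k/n\to\rho\in(0,1/2]$. An event holds *with overwhelming probability* (w.o.p.) if the probability of its complement decays exponentially in $n$.

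Cartis and Thompson [7] enlarged the known recovery region by assuming that $x^*$ is independent of $A$. They show that the iterates converge to a *stable point*, and that all stable points are close to $x^*$. The only proofs of this result that we know are the original and its adaptation to tree-sparse signals [8]. Both rest on the same necessary condition, an inequality between four norms.

This paper makes three contributions.

**1) We give a shorter proof, common to both algorithms.** In [7] the signal and the noise are separated by the triangle inequality. Five random variables must then be controlled, and the supports are divided into two classes that need different arguments. We keep signal and noise together. A single deterministic estimate, Lemma 3.1, then applies to every support and involves only two random variables.

**2) We obtain a smaller stability factor.** As the stepsize decreases to its lower limit, our factor grows like the inverse square root of the gap. The factors in [7] grow like its inverse.

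**3) We correct a constant in the statement.** The number of supports is $e^{nh+o(n)}$, where $h=H(\delta\rho)/\delta$ and $H$ is the entropy function. This value is computed in [7, Appendix A], but the ensuing union bounds and tail bound functions use $H(\delta\rho)$ in its place. With that value the theorem fails for every $\delta<1/20$ (Appendix B). We therefore prove it with $h=H(\delta\rho)/\delta$. This is the only change to the statement, and it has no effect at $\delta=1$. We make no claim about the uncorrected constants for $1/20\le\delta<1$.

Several ingredients are borrowed. Stable points, the comparison of missed and spurious indices, and the union bound over supports come from [7]. The convergence proof is the classical isolated-cluster-point argument, usually attributed to Ostrowski; see [2, 13] for hard thresholding. Describing the residual on a wrong support by $\chi^2$ and normal variables is familiar from the analysis of exhaustive-search decoders [10, 11]. Lemma 4.2 includes the textbook derivation of Hotelling's distribution. What we believe to be new is Lemma 3.1, together with the observation that its noise cross term costs only one extra degree of freedom.

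**Outline of the paper.** Section 2 specifies the algorithms. Sections 3 and 4 contain the deterministic and probabilistic parts of the argument. Section 5 states and proves the recovery results, and Section 6 concludes. Appendix A reproves the Gaussian RIP bound that [7] imports from [1], and Appendix B gives the counterexample.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and its operator norm. The set $\Lambda$ consists of $k$ indices and contains the support of $x^*$, and $\Gamma$ is any set of $k$ indices. A set used as a subscript selects entries of a vector or columns of a matrix. We put $g(x)=A^T(b-Ax)=-\nabla\Psi(x)$ and $H(p)=-p\ln p-(1-p)\ln(1-p)$.

## 2 The hard thresholding algorithms

Let $\mathcal H_k$ retain $k$ entries of largest magnitude and set the others to zero, with ties broken arbitrarily. Thus $\mathcal H_k(x)$ is a $k$-sparse vector nearest to $x$. Both algorithms iterate
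$$x^0=0,\qquad x^{m+1}=\mathcal H_k\big(x^m+\alpha^m g(x^m)\big).$$

**Algorithm 2.1 (IHT [4]).** Take $\alpha^m=\alpha$, a positive constant.

**Algorithm 2.2 (N-IHT [6]).** Fix $c\in(0,1)$ and $\kappa>1/(1-c)$. Write
$$q(y)=\|y\|^2/\|Ay\|^2,\qquad d(\alpha)=\mathcal H_k\big(x^m+\alpha g(x^m)\big)-x^m .$$

1. Let $\Gamma^m=\operatorname{supp}(x^m)$. Let $y$ equal $g(x^m)$ on $\Gamma^m$ and zero elsewhere, and set $\alpha=q(y)$.
2. If $x^m+d(\alpha)$ has support $\Gamma^m$, return $\alpha^m=\alpha$.
3. Otherwise, divide $\alpha$ by $\kappa(1-c)$ for as long as $d(\alpha)\ne0$ and $\alpha\ge(1-c)\,q(d(\alpha))$. Then return $\alpha^m=\alpha$.

If $y=0$, the quotient in Step 1 is undefined, and we allow $\alpha=q(y')$ for any nonzero $k$-sparse $y'$. Our proof also covers the initialization $\Gamma^0=\operatorname{supp}\mathcal H_k(A^Tb)$ of [6].

## 3 Deterministic conditions for recovery

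In this section we assume only the following.

**A.1** Every set of $2k$ columns of $A$ is linearly independent.

### 3.1 An error bound for stable points

**Definition 3.1 (Stable points [7]).** Let $\alpha>0$. A vector $\bar x$ supported in $\Gamma$ is *$\alpha$-stable on $\Gamma$* if
$$g(\bar x)_\Gamma=0\qquad\text{and}\qquad \min_{i\in\Gamma}|\bar x_i|\ge\alpha\max_{j\notin\Gamma}|g(\bar x)_j|.\tag{3.1}$$

Stability is preserved when $\alpha$ is decreased. The first condition says that $\bar x_\Gamma=A_\Gamma^\dagger b$, where $A_\Gamma^\dagger=(A_\Gamma^TA_\Gamma)^{-1}A_\Gamma^T$. Each $\Gamma$ therefore carries at most one stable point.

Write $e=\sigma e_0$ with $\sigma\ge0$, and fix $\Gamma$. Write the part of $x^*$ outside $\Gamma$ as $tz$, where $t\ge0$ and $z$ is a unit vector vanishing on $\Gamma$. If $t=0$, let $z$ be the first coordinate vector outside $\Gamma$. Use polar coordinates $(t,\sigma)=\tau(\cos\omega,\sin\omega)$, with $\omega=0$ if $\tau=0$, and set
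$$v=\cos\omega\,Az+\sin\omega\,e_0,\qquad w=\sin\omega\,Az-\cos\omega\,e_0 .\tag{3.2}$$
Then
$$b=A_\Gamma x^*_\Gamma+\tau v,\qquad \tau Az=tv+\sigma w.\tag{3.3}$$
Let $P=I-A_\Gamma A_\Gamma^\dagger$. The two scalars that govern the error are
$$R_\Gamma=\|Pv\|^2,\qquad F_\Gamma=\|u\|^2+T^2,\qquad\text{where}\quad u=A_\Gamma^\dagger v,\quad T=\frac{w^TPv}{\|Pv\|^2}.$$
For $\beta>\sqrt f$, define
$$\Xi(f,\beta)=\left(\frac{(1+f)^2}{1-f/\beta^2}-1\right)^{1/2}.$$

**Lemma 3.1 (Error of a stable point).** *Let A.1 hold. Suppose that $R_\Gamma\ge r>0$, $F_\Gamma\le f$ and $\beta:=\alpha r>\sqrt f$. If $\bar x$ is $\alpha$-stable on $\Gamma$, then*
$$\|\bar x-x^*\|\le\Xi(f,\beta)\,\sigma .$$

*Proof.* By (3.3) and $\bar x_\Gamma=A_\Gamma^\dagger b$, we have $(\bar x-x^*)_\Gamma=\tau u$ and $b-A\bar x=\tau Pv$. Hence
$$z^Tg(\bar x)=(tv+\sigma w)^TPv=R_\Gamma(t+\sigma T).$$
If $t>0$, then $z$ is supported in $\Lambda\setminus\Gamma$. This set has the same size as $\Gamma\setminus\Lambda$, on which $x^*$ vanishes. So (3.1) gives
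$$\alpha R_\Gamma(t+\sigma T)\le\alpha\|g(\bar x)_{\Lambda\setminus\Gamma}\|\le\|\bar x_{\Gamma\setminus\Lambda}\|\le\tau\|u\|.$$
Thus $t\le(\tau/\beta)\|u\|+\sigma|T|$, which is also true when $t=0$. By the Cauchy–Schwarz inequality,
$$\tau^2-\sigma^2=t^2\le f\Big(\frac{\tau^2}{\beta^2}+\sigma^2\Big),\qquad\text{so}\qquad \tau^2\le\frac{(1+f)\sigma^2}{1-f/\beta^2}.$$
Finally, $\|\bar x-x^*\|^2=\tau^2\|u\|^2+t^2\le(1+f)\tau^2-\sigma^2$. $\square$

### 3.2 Convergence to a stable point

The upper RIP constant $U_{2k}$ is defined by letting $M=1+U_{2k}$ be the maximum of $\|Ay\|^2$ over $2k$-sparse unit vectors $y$.

**Lemma 3.2 (Convergence).** *Let A.1 hold. If $\alpha M<1$, then IHT converges to an $\alpha$-stable point. N-IHT always converges to a $(\kappa M)^{-1}$-stable point. In both cases $\Psi(x^m)$ is nonincreasing.*

*Proof.* By A.1, the values of $q$ on nonzero $2k$-sparse vectors lie in a bounded interval $[1/M,C]$. N-IHT reduces a stepsize only if it is at least $(1-c)/M$. So Step 3 terminates, and $(\kappa M)^{-1}\le\alpha^m\le C$.

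Put $d=x^{m+1}-x^m$ and $g=g(x^m)$, and for IHT put $c=1-\alpha M$. We claim that
$$\Psi(x^m)-\Psi(x^{m+1})=d^Tg-\tfrac12\|Ad\|^2\ge\frac{c}{2\alpha^m}\|d\|^2.\tag{3.4}$$
Since $x^m$ is $k$-sparse, $\|d-\alpha^mg\|\le\|\alpha^mg\|$, that is, $d^Tg\ge\|d\|^2/(2\alpha^m)$. In IHT, and after Step 3 of N-IHT, we have $\alpha^m\|Ad\|^2\le(1-c)\|d\|^2$, and (3.4) follows. If N-IHT returns at Step 2, then $d=\alpha^my$ and $d^Tg=\|Ad\|^2=\|d\|^2/\alpha^m$, so (3.4) holds again.

Summing (3.4) shows that $x^{m+1}-x^m\to0$. Also $\|Ax^m-b\|\le\|b\|$, so the iterates are bounded, by A.1. Let $\bar x$ be a cluster point. Choose a subsequence along which $x^m\to\bar x$, $\alpha^m\to\bar\alpha$, and $\mathcal H_k$ retains a fixed set $\Gamma$. Along it, $x^{m+1}\to\bar x$ as well. In the limit, $\Gamma$ indexes $k$ entries of largest magnitude of $\bar x+\bar\alpha g(\bar x)$, and retaining them gives $\bar x$. This is (3.1) with parameter $\bar\alpha$.

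There are therefore finitely many cluster points, all stable with the required parameter. The iterates eventually stay in small, separated balls around them. Since the increments tend to zero, they eventually stay in just one of these balls, and so they converge. $\square$

## 4 Probabilistic estimates for Gaussian measurements

**Roadmap for this section.** It remains to bound $U_{2k}$, $F_\Gamma$ and $R_\Gamma$. We first record the known bound on $U_{2k}$. We then treat $F_\Gamma$ and $R_\Gamma$ for one support, and finally for all supports together. The model is that of [7].

**A.2** The entries of $A$ are independent $\mathcal N(0,1/n)$ variables, and $A$ is independent of $x^*$.

**A.3** The noise is $e=\sigma e_0$, where $\sigma\ge0$ and $e_0\sim\mathcal N(0,I/n)$ is independent of $(A,x^*)$.

Under A.2, assumption A.1 holds almost surely. We condition on $x^*$ throughout; none of the bounds depends on it.

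**Definition 4.1 (RIP bound [1]).** Let
$$\psi(\lambda,\gamma)=\tfrac12\big[(1+\gamma)\ln\lambda-\gamma\ln\gamma+1+\gamma-\lambda\big].$$
For $\gamma\in[2\rho,1/\delta]$, let $\lambda(\gamma)>1+\gamma$ be the root of
$$\psi(\lambda,\gamma)+H(2\delta\rho)/\delta-\gamma H(2\rho/\gamma)=0.\tag{4.1}$$
Set $\mathcal U(\delta,2\rho)=\min_\gamma\lambda(\gamma)-1$.

**Lemma 4.1 (Bah and Tanner [1, Theorem 2.3]).** *Under A.2, for each $\epsilon>0$ we have $U_{2k}<\mathcal U(\delta,2\rho)+\epsilon$ w.o.p.*

This lemma is quoted without proof in [7]. For completeness, we prove it in Appendix A.

### 4.1 Distributions on a single support

**Lemma 4.2 (Distribution of the two scalars).** *Let A.2 and A.3 hold. For each $\Gamma$ there are independent variables $X\sim\chi^2_{k+1}$, $Y\sim\chi^2_{n-k}$ and $Y'\sim\chi^2_{n-k+1}$ such that*
$$R_\Gamma=Y/n,\qquad F_\Gamma\le X/\min(Y,Y').$$

*Proof.* The unit vector $z$ is fixed and vanishes on $\Gamma$. So $A_\Gamma$, $Az$ and $e_0$ are independent, and the last two have law $\mathcal N(0,I/n)$. The map (3.2) is orthogonal, so the same is true of $A_\Gamma$, $v$ and $w$. Put
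$$G=A_\Gamma^TA_\Gamma,\qquad p=\sqrt n\,G^{-1/2}A_\Gamma^Tv,\qquad Y=n\|Pv\|^2,\qquad Z=\sqrt n\,\frac{w^TPv}{\|Pv\|}.$$
Given $(A_\Gamma,v)$, the variable $Z$ is standard normal. Given $A_\Gamma$, the vector $p$ lists the components of $\sqrt n\,v$ along an orthonormal basis of the range of $A_\Gamma$, so $p\sim\mathcal N(0,I_k)$ and $Y\sim\chi^2_{n-k}$ are independent. Hence $A_\Gamma,p,Y,Z$ are independent.

Let $Y'=n\|p\|^2/(p^TG^{-1}p)$. The law of $A_\Gamma$ is invariant under right multiplication by orthogonal matrices. Given $p$, therefore, $Y'$ has the law of $n/(G^{-1})_{11}$. This is $n$ times the squared distance from the first column of $A_\Gamma$ to the span of the other $k-1$, and so has law $\chi^2_{n-k+1}$. Thus $p,Y',Y,Z$ are independent. Since
$$F_\Gamma=\frac{\|p\|^2}{Y'}+\frac{Z^2}{Y},$$
we may take $X=\|p\|^2+Z^2$. $\square$

### 4.2 Large deviations over all supports

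**Definition 4.2 (Tail bound functions).** Let $h=H(\delta\rho)/\delta$, and put
$$I_\lambda(x)=x-\lambda-\lambda\ln(x/\lambda),\qquad J(f)=\ln(1+f)-\rho\ln f-H(\rho).$$
Denote the two roots of $I_\lambda(x)=2h$ by
$$\lambda[1-\mathcal{IL}(\delta,\rho,\lambda)]<\lambda<\lambda[1+\mathcal{IU}(\delta,\rho,\lambda)].$$
Let $\mathcal{IF}(\delta,\rho)$ be the root of $J(f)=2h$ with $f>\rho/(1-\rho)$. We abbreviate
$$f_*=\mathcal{IF}(\delta,\rho),\qquad r_*=(1-\rho)[1-\mathcal{IL}(\delta,\rho,1-\rho)].$$

The roots exist because $I_\lambda$ is convex, vanishes at $\lambda$ and is unbounded at $0$ and $\infty$, while $J$ increases from $0$ to $\infty$ on $[\rho/(1-\rho),\infty)$. These are the functions of [7, Section 4.2], with $h$ corrected as explained in the introduction.

**Lemma 4.3 (Uniform bounds).** *Let A.2 and A.3 hold, and let $f>f_*$ and $0<r<r_*$. Then, w.o.p., $F_\Gamma\le f$ and $R_\Gamma\ge r$ for every $\Gamma$.*

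*Proof.* We use Markov's inequality and $\mathbb E\exp(s\chi^2_l/2)=(1-s)^{-l/2}$ for $s<1$. With $s=(1-\rho)/r-1>0$,
$$\mathbb P(Y\le nr)\le e^{snr/2}(1+s)^{-(n-k)/2}=e^{-nI_{1-\rho}(r)/2+o(n)}.$$
With $s=1-\rho-\rho/f\in(0,1)$, we have $1-s=\rho(1+f)/f$ and $1+sf=(1-\rho)(1+f)$, so
$$\mathbb P(X\ge fY)\le(1-s)^{-(k+1)/2}(1+sf)^{-(n-k)/2}=e^{-nJ(f)/2+o(n)}.$$
The last bound also holds with $Y'$ in place of $Y$. Both $I_{1-\rho}(r)$ and $J(f)$ exceed $2h$, and there are $\binom Nk\le e^{NH(k/N)}=e^{nh+o(n)}$ supports. Lemma 4.2 and a union bound finish the proof. $\square$

## 5 Recovery analysis for IHT and N-IHT

**Roadmap for this section.** We state the results with the constants of [7], compare the two proofs, and then combine the lemmas.

### 5.1 Statement of the recovery results

**Definition 5.1 (Phase transition bounds [7]).** Let $\hat\rho^{\,\text{N-IHT}}(\delta)$ be the smallest solution $\rho\in(0,1/2]$ of
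$$\frac{\sqrt{f_*}}{r_*}=\frac1{\kappa[1+\mathcal U(\delta,2\rho)]}.\tag{5.1}$$
Define $\hat\rho^{\,\text{IHT}}(\delta)$ in the same way with $\kappa=1$.

According to [7] the solution is unique, but we do not need this. Both sides of (5.1) are continuous in $\rho$. As $\rho\to0$, we have $f_*\to0$, $r_*\to1$ and $\mathcal U(\delta,2\rho)\to0$; for the last limit, take $\gamma=2\rho$ in (4.1). So the left side of (5.1) is smaller than the right side for all $\rho$ below the smallest solution.

**Definition 5.2 (Stability factors).** For $\alpha>\sqrt{f_*}/r_*$, let
$$W=\sqrt{\rho(1-\rho)[1+\mathcal{IU}(\delta,\rho,1-\rho)][1+\mathcal{IU}(\delta,\rho,\rho)]},\qquad a=\frac{\sqrt{f_*}+\alpha W}{\alpha r_*-\sqrt{f_*}},$$
and define
$$\xi_0(\alpha)=\Xi(f_*,\alpha r_*),\qquad \xi_1(\alpha)=\sqrt{f_*a^2+a^2},\qquad \xi_2(\alpha)=\sqrt{f_*(1+a)^2+a^2}.$$

The factor stated in [7] is $\xi_2$ for IHT and $\xi_1$ for N-IHT. Lemma 5.4 shows that $\xi_0$ is smaller than both.

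**Theorem 5.1 (Recovery by IHT).** *Let A.2 and A.3 hold, let $\rho<\hat\rho^{\,\mathrm{IHT}}(\delta)$, and let*
$$\frac{\sqrt{f_*}}{r_*}<\alpha<\frac1{1+\mathcal U(\delta,2\rho)}.\tag{5.2}$$
*Then, w.o.p., IHT converges to a point $\bar x$ with $\|\bar x-x^*\|\le\xi_2(\alpha)\,\sigma$. Moreover, $\xi_2(\alpha)$ may be replaced by any fixed $\xi>\xi_0(\alpha)$.*

**Theorem 5.2 (Recovery by N-IHT).** *Let A.2 and A.3 hold, let $\rho<\hat\rho^{\,\text{N-IHT}}(\delta)$, and put $\alpha=\{\kappa[1+\mathcal U(\delta,2\rho)]\}^{-1}$. Then, w.o.p., N-IHT converges to a point $\bar x$ with $\|\bar x-x^*\|\le\xi_1(\alpha)\,\sigma$. Moreover, $\xi_1(\alpha)$ may be replaced by any fixed $\xi>\xi_0(\alpha)$.*

**Corollary 5.3 (Noiseless case).** *Let A.2 hold and let $e=0$. Under the hypotheses of the respective theorems, IHT and N-IHT converge to $x^*$ w.o.p. If we assume only that $\alpha>\sqrt{f_*}/r_*$, then w.o.p. IHT with stepsize $\alpha$ has exactly one fixed point, namely $x^*$.*

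### 5.2 Comparison with the original proof

| Step | Proof in [7] | Present proof |
|---|---|---|
| Error of stable points | A necessary condition, a partition of the supports, and two further lemmas per algorithm | Lemma 3.1, for all supports and both algorithms |
| Distributions | Five variables, through singular value decompositions and quoted Wishart results | Two variables, by conditioning |
| Tails | Uniform asymptotics of the incomplete gamma and beta functions | Markov's inequality |
| Convergence | An auxiliary least-squares sequence, and cases according to the support of the limit | A cluster point argument |

The last two rows use standard tools, and the structural saving lies in the first two. Combining the missed signal with the noise leaves the single cross term $T$. This term needs no tail bound of its own. Adding $T^2$ to $\|u\|^2$ changes $k$ to $k+1$ in Lemma 4.2, which does not affect the exponent.

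The N-IHT argument in [7, Appendix B] leads to an expression of the form $\xi_2$, although the theorem there is stated with the smaller factor $\xi_1$. Theorem 5.2 establishes the stated form.

### 5.3 Proof of the recovery results

The following lemma is needed only to compare our constant with those of [7].

**Lemma 5.4 (Comparison of stability factors).** *If $\sqrt{f_*}/r_*<\alpha\le1$, then $\xi_0(\alpha)<\xi_1(\alpha)<\xi_2(\alpha)$.*

*Proof.* The second inequality is immediate. For the first, write $f=f_*$, $r=r_*$ and $\beta=\alpha r<1$. Direct substitution gives
$$I_\rho\Big(\frac f{1+f}\Big)+I_{1-\rho}\Big(\frac1{1+f}\Big)=J(f)=2h .$$
Both terms are nonnegative, so neither exceeds $2h$. Each argument therefore lies between the corresponding roots in Definition 4.2, and
$$rf\le\frac f{1+f}\le\rho[1+\mathcal{IU}(\delta,\rho,\rho)].\tag{5.3}$$
Since $r\le1-\rho$, it follows that $r^2f\le W^2$. Hence $a\ge(1+\beta)\sqrt f/(\beta-\sqrt f)$, and
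$$\xi_0^2=\frac{f(1+2\beta^2+f\beta^2)}{\beta^2-f}<\frac{f(1+f)(1+\beta)^2}{(\beta-\sqrt f)^2}\le(1+f)a^2=\xi_1^2.\qquad\square$$

**Proof of Theorems 5.1 and 5.2.** In both theorems $\sqrt{f_*}/r_*<\alpha<1$. By Lemma 5.4, it suffices to prove the bound for a fixed $\xi>\xi_0(\alpha)$. By continuity, choose $f>f_*$, $r\in(0,r_*)$ and $\alpha'<\alpha$ with $\alpha'r>\sqrt f$ and $\Xi(f,\alpha'r)\le\xi$.

By Lemma 4.1, w.o.p. we have $\alpha M<1$ in the case of IHT, and $(\kappa M)^{-1}\ge\alpha'$ in the case of N-IHT. By Lemma 3.2, the algorithm then converges to an $\alpha'$-stable point. By Lemmas 4.3 and 3.1, w.o.p. every such point lies within $\xi\sigma$ of $x^*$. $\square$

**Proof of Corollary 5.3.** For the first claim, take $\sigma=0$. For the second, $x^*$ is a fixed point because $g(x^*)=0$, and every fixed point satisfies (3.1) on the set retained by $\mathcal H_k$. Choose $f>f_*$ and $r<r_*$ with $\alpha r>\sqrt f$, and apply Lemmas 4.3 and 3.1 with $\sigma=0$. $\square$

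## 6 Conclusions and future directions

Given the Gaussian RIP bound, the corrected theorems of [7] follow from a descent argument, one least-squares computation and two Chernoff bounds. This route improves the stability factor and leaves the phase transition bounds unchanged. Lemma 4.3 allows $F_\Gamma$ and $R_\Gamma$ to be extreme on the same support, so a joint tail estimate may enlarge the recovery region. We have not pursued this.

## Appendix A. Proof of Lemma 4.1

We keep the idea from [1] of grouping supports into larger sets. In place of the eigenvalue density bound used there, we use the standard device of testing a matrix on a Gaussian vector.

Let $\gamma$ attain the minimum in Definition 4.1. Put $\lambda=\lambda(\gamma)+\epsilon$ and $\theta=\lambda-1-\gamma>0$. Choose integers $l\in[2k,N]$ and $j$ with $l/n\to\gamma$ and $2j/n\to\theta$. Let $B\in\mathbb R^{n\times l}$ and $y\in\mathbb R^l$ have independent standard normal entries, and write
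$$\mu_d=\mathbb E(\chi^2_d)^j=d(d+2)\cdots(d+2j-2).$$

Conditioning on $y$ gives $\mathbb E\|By\|^{2j}=\mu_n\mu_l$. Conditioning on $B$ and keeping only its top singular direction gives $\mathbb E\|By\|^{2j}\ge\mu_1\mathbb E\|B\|^{2j}$. Hence
$$\pi_n:=\mathbb P(\|B\|^2\ge n\lambda)\le\frac{\mu_n\mu_l}{\mu_1(n\lambda)^j}.$$
Let $\varphi(x)=x\ln x$, with $\varphi(0)=0$. If $d/n\to x\ge0$, Stirling's formula gives $\frac2n\ln(\mu_d/n^j)\to\varphi(x+\theta)-\varphi(x)-\theta$. Therefore
$$\limsup\frac2n\ln\pi_n\le\varphi(1+\theta)+\varphi(\gamma+\theta)-\varphi(\theta)-\varphi(\gamma)-\theta-\theta\ln\lambda\le2\psi(\lambda,\gamma).$$
The last step uses convexity, in the form $\varphi(1+\theta)+\varphi(\gamma+\theta)\le\varphi(\theta)+\varphi(\lambda)$.

If $M\ge\lambda$, then some submatrix of $2k$ columns has squared norm at least $\lambda$. So do all $\binom{N-2k}{l-2k}$ submatrices of $l$ columns that contain it. Applying Markov's inequality to the number of $l$-column submatrices with squared norm at least $\lambda$, we obtain
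$$\mathbb P(M\ge\lambda)\le\frac{\binom Nl}{\binom{N-2k}{l-2k}}\,\pi_n=\frac{\binom N{2k}}{\binom l{2k}}\,\pi_n .$$
The exponential rate of this bound is at most the left side of (4.1). That quantity is negative, because $\lambda>\lambda(\gamma)$ and $\psi(\cdot,\gamma)$ is strictly decreasing beyond $1+\gamma$. $\square$

## Appendix B. The factor $1/\delta$ cannot be omitted

**Proposition B.1.** *Let $\delta<1/20$, and replace $h$ by $H(\delta\rho)$ in Definition 4.2, as printed in [7]. Then there are $\rho$, $\alpha$ and signals with exactly $k$ nonzero entries that satisfy the hypotheses of Theorem 5.1, but for which the IHT limit obeys $\|\bar x-x^*\|>\xi_2(\alpha)\sigma$ with probability tending to one.*

*Proof.* Since $5\delta<1/4$, we can fix $\alpha\in(0,1)$ with $\delta[1+(1+1/\alpha)^2]<\alpha^2/4$.

First let $\rho\to0$, and put $\eta=2\rho\ln(1/\rho)$. Then $2h\sim\delta\eta$, so $h\to0$ and $h/\rho\to\infty$. It follows that
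$$r_*\to1,\qquad \mathcal{IU}(\delta,\rho,1-\rho)\to0,\qquad \rho[1+\mathcal{IU}(\delta,\rho,\rho)]\sim\delta\eta .$$
Inequality (5.3) holds for any $h>0$, and gives $f_*\le(1+o(1))\delta\eta$. Thus the conditions on $\rho$ and $\alpha$ in Theorem 5.1 hold for all small $\rho$, and
$$\xi_2(\alpha)^2\le(1+o(1))\,\delta\,[1+(1+1/\alpha)^2]\,\eta .$$
Define $\nu$ by $\mathbb P(|\mathcal N(0,1)|>\nu)=2\delta\rho$, so that $\rho\nu^2\sim\eta$. We can now fix a small $\rho$ for which $\xi_2(\alpha)<\alpha\nu\sqrt\rho/2$.

Take $\sigma=1$ and any deterministic signals with $k$ nonzero entries and $\|x^*\|\le1/n$. Let $n\to\infty$; the estimates below hold with probability tending to one. Given $e$, the entries of $A^Te$ are independent $\mathcal N(0,\|e\|^2/n)$ variables. The expected number whose magnitude exceeds $\nu\|e\|/\sqrt n$ is $2\delta\rho N\sim2k$, so at least $k$ of them do. Also $\|e\|=1+o(1)$, and any $k$ entries of $A^TAx^*$ have norm at most $M\|x^*\|=o(1)$. Hence
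$$S:=\|\mathcal H_k(A^Tb)\|\ge\nu\sqrt\rho-o(1).$$

By Lemma 4.1, $\alpha M<1$. By Lemma 3.2, IHT converges to a $k$-sparse point $\bar x$ with $\Psi(\bar x)\le\Psi(x^1)$. Since $x^1=\alpha\mathcal H_k(A^Tb)$,
$$\tfrac12\alpha S^2\le\alpha S^2-\tfrac12\alpha^2MS^2\le\Psi(0)-\Psi(x^1)\le\Psi(0)-\Psi(\bar x)\le\bar x^TA^Tb\le S\|\bar x\|.$$
Thus $\|\bar x-x^*\|\ge\alpha\nu\sqrt\rho/2-o(1)>\xi_2(\alpha)$. $\square$
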